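\documentclass{article}
\usepackage{amsmath,amsthm,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{defNew}{Definition}

\def\X{{\mathbf X}}
\def\cT{{\mathcal T}}
\def\cG{{\mathcal G}}
\newcommand{\clust}{\mathcal{C}}

\title{Hierarchical Clustering from Random Similarities:\\ A Short Proof using Consecutive Leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Eriksson gave an explicit rate at which pairwise similarities can be sampled at random so that agglomerative clustering recovers every cluster of at least $n$ out of $N$ items. We give a short, self-contained proof. The items are listed in the leaf order of the tree, and each one is required only to reach its successor by a path inside a fixed set of $n$ items. One union bound then handles all levels of the hierarchy. It improves the constant and shows that one of the three terms in the rate can be dropped. We assume, as the original paper states in words and uses in its argument, that the similarities inside a cluster exceed those leaving it. We also show that the theorem is false under the weaker three-item inequality printed there.
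\end{abstract}

\section{Introduction}
\label{sec:intro}

When similarities come from network probes, experiments or human judgments, one would like to build a hierarchy on $N$ items without measuring every pair. Eriksson, Dasarathy, Singh and Nowak \cite{active} showed that $O(N\log N)$ adaptively chosen similarities suffice, while small clusters are missed by sparse random sampling. Eriksson \cite{eriksson} then showed that random sampling does find the large clusters. His main theorem \cite[Theorem~3.1]{eriksson} gives a sampling rate at which all clusters of at least $n$ items are recovered with probability at least $1-\alpha$.

The proof in \cite{eriksson}, which is the only one we know of, has two parts. The first treats the minimal clusters of at least $n$ items. It quotes Gilbert's bound \cite{gilbert} on the probability that a random graph is connected, and reworks that bound using an auxiliary parameter and a lemma that ends in a numerical check. The second part treats the rest of the tree. There is a reason for the division. A set of $n$ items is disconnected with probability roughly $n(1-p)^{n-1}$ at the relevant sampling rates $p$. Charging this amount to each of up to $N$ clusters costs more than the theorem allows when $n$ is of order $\sqrt N$. This raises the question: {\em can one elementary count cover the whole hierarchy at the stated rate?}

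We obtain such a count by working with pairs of items in place of clusters. In the usual drawing of a tree every cluster is an interval of leaves, so it is enough to join the $N-1$ consecutive pairs by suitable paths. Joining two given items fails about $n/2$ times less often than connecting all $n$, which is the saving required. The shape of the tree and the sizes of its clusters never enter the calculation, and the only tools are the union bound and the binomial theorem.

The reduction to consecutive pairs is our contribution. The link between recovery and connectivity is due to \cite{eriksson}. The bound for joining two given vertices of a random graph goes back to \cite{gilbert}, and differs from the bound that \cite{eriksson} quotes. Both are proved here in a few lines.

Section~\ref{sec:hier} sets up the model, Section~\ref{sec:main} proves the theorem and its consequences, and Section~\ref{sec:summary} concludes. The Appendix concerns the wording of the hypothesis and is not used in the proof.

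\section{Hierarchical Clustering and Notation}
\label{sec:hier}

The items are $\X=\{x_1,\ldots,x_N\}$, and distinct items $x_i,x_j$ have a similarity $s_{i,j}=s_{j,i}\geq0$.

\begin{defNew}
A \textbf{hierarchical clustering} $\cT$ is a rooted binary tree, of any shape, with leaf set $\X$. Its \textbf{clusters} are the sets of leaves below its nodes.
\end{defNew}

\begin{defNew}
\label{def:tc}
The \textbf{Tight Clustering (TC) condition} holds if, for each cluster $\clust$, the similarities inside $\clust$ exceed those leaving $\clust$:
\[
s_{i,j}>s_{k,l}\qquad\text{whenever } x_i,x_j,x_k\in\clust,\ i\neq j,\ x_l\notin\clust .
\]
\end{defNew}

This is the condition as \cite{eriksson} explains it after its Definition~2 and invokes it in support of its Proposition~1. The formula printed in that definition covers only $k\in\{i,j\}$. Under that literal reading the theorem is false (Section~\ref{sec:appA}). Moreover, Definition~\ref{def:tc} is exactly what the connectivity criterion of \cite{eriksson} requires (Section~\ref{sec:appB}).

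Each pair of items is observed independently with probability $p$, and we write $q=1-p$. The clustering procedure is that of \cite{eriksson}, restated as Algorithm~\ref{alg:agg}. Nonnegativity of the similarities matters only because missing values are filled with zeros. If missing values are ranked last instead, everything below holds for similarities of any sign.

\begin{algorithm}[h]
\caption{Agglomerative clustering with missing similarities}
\label{alg:agg}
\textbf{Given:} the items $\X$ and the observed similarities.

\textbf{Clustering Process:}
\begin{enumerate}
\item Give each observed pair the value $s_{i,j}$ and each other pair the value $0$.
\item Place every item in a group of its own.
\item While several groups remain, choose a pair of largest value among those whose items lie in different groups, breaking ties arbitrarily, and merge the two groups.
\end{enumerate}
\textbf{Output:} all groups that occurred.
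\end{algorithm}

A cluster is {\em recovered} if it belongs to the output. Clusters are recovered as sets, so their nesting is recovered with them.

\subsection{Canonical Subproblem}

We first ask when one given cluster is recovered.

\begin{defNew}
The \textbf{sampling graph} $\cG$ has vertex set $\X$, and its edges are the observed pairs. The subgraph induced on $W\subseteq\X$ is written $\cG[W]$.
\end{defNew}

\begin{proposition}
\label{prop:path}
Under the TC condition, a cluster $\clust$ is recovered whenever $\cG[\clust]$ is connected.
\end{proposition}
\begin{proof}
This is clear for $\clust=\X$. Otherwise, consider the first step that chooses a pair with $x_k\in\clust$ and $x_l\notin\clust$. Just before this step, $\clust$ is a union of groups. If there were two or more of these, connectivity would give an observed pair $x_i,x_j\in\clust$ in different groups. Since $s_{i,j}>s_{k,l}$, the pair $x_k,x_l$ could not then be chosen. So $\clust$ is a single group.
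\end{proof}

\section{Main Results}
\label{sec:main}

The statement with condition~(\ref{eqn:original}) below is Theorem~3.1 of \cite{eriksson}. We do not require $n$ to be an integer.

\begin{theorem}
\label{thm:main}
Assume the TC condition, and let $4\leq n\leq N$ and $\alpha>0$. With probability at least $1-\alpha$, Algorithm~\ref{alg:agg} recovers every cluster of at least $n$ items, provided that
\begin{equation}
\label{eqn:original}
p\geq\max\left\{1-\Big(\frac{\alpha n}{78N}\Big)^{2/n},\
1-\big(2^{\frac1{n-1}}-1\big)^{2/n},\
1-\Big(\frac{\alpha}{2(N-n)}\Big)^{1/n}\right\}.
\end{equation}
The same conclusion holds under the weaker condition
\begin{equation}
\label{eqn:weaker}
q^{n/2}\leq\min\left\{\frac{\alpha n}{40N},\ \frac1{n-1}\right\}.
\end{equation}
\end{theorem}
\begin{proof}
The first two terms of (\ref{eqn:original}) imply (\ref{eqn:weaker}), because $2^t-1\leq t$ on $[0,1]$. Assume (\ref{eqn:weaker}) and put $y=q^{n/2-1}$. Since $n^2\leq2^n$ for $n\geq4$,
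\[
y=\big(q^{n/2}\big)^{1-2/n}\leq\frac{(n-1)^{2/n}}{n-1}\leq\frac2{n-1}.
\]
By Proposition~\ref{prop:path} and Proposition~\ref{prop:count} below, the probability of failure is at most
\[
2N\cdot q^{n/2}\cdot y\cdot(1+y)^{n-1}
\leq 2N\cdot\frac{\alpha n}{40N}\cdot\frac2{n-1}\cdot e^2
\leq\frac{2e^2}{15}\,\alpha<\alpha.\qedhere
\]
\end{proof}

It remains to carry out the count over consecutive leaves.

\begin{proposition}
\label{prop:count}
Let $4\leq n\leq N$. The probability that $\cG[\clust]$ is disconnected for some cluster $\clust$ of at least $n$ items is at most
\[
2Nq^{n-1}\big(1+q^{n/2-1}\big)^{n-1}.
\]
\end{proposition}
\begin{proof}
Let $m=\lceil n\rceil$, and call a cluster {\em large} if it has at least $m$ items. Number the leaves from left to right, so that every cluster is an interval. For each $i<N$, take the smallest large cluster containing $x_i$ and $x_{i+1}$, and fix in it, before sampling, a set $W_i$ of exactly $m$ items that includes these two. Clusters sharing an item are nested, so every large cluster containing $x_i$ and $x_{i+1}$ contains $W_i$.

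Suppose that, for every $i$, some path in $\cG[W_i]$ joins $x_i$ to $x_{i+1}$. Then in any large cluster we can walk from each item to the next without leaving the cluster, so all large clusters are connected.

If there is no such path for some $i$, then $W_i$ splits into two sides with no observed pair between them. One side holds $x_i$ and $j$ of the other $m-2$ items, for some $j$, and the other side holds $x_{i+1}$ and the rest. The number of pairs across such a split is
\[
(j+1)(m-1-j)=(m-1)+j(m-2-j).
\]
By the union bound over all $i$ and all splits, the probability in question is at most
\[
Nq^{m-1}\sum_{j=0}^{m-2}\binom{m-2}{j}q^{j(m-2-j)}
\leq 2Nq^{m-1}\big(1+q^{m/2-1}\big)^{m-2}.
\]
Indeed, by symmetry the sum is at most twice its part with $j\leq m/2-1$. In that part $m-2-j\geq m/2-1$, and the binomial theorem applies. The stated bound follows from $m\geq n$ and $m-2\leq n-1$.
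\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Sampling Rate Required for Given Cluster Sizes}

Theorems~3.2 and~3.3 of \cite{eriksson} follow from (\ref{eqn:weaker}) by substitution. They are stated there with $\kappa\geq3$, with $78$ in place of $40$, and with a further lower bound on $N$. Logarithms are natural.

\begin{theorem}
\label{thm:rate}
Assume the TC condition. Let $\alpha>0$, $\beta,\delta\in(0,1]$ and $\kappa\geq1$, and suppose that $\delta N^\beta\geq4$ and $N\geq(\alpha\delta/40)^{1/(1-\beta-\kappa)}$. If
\[
p\geq\frac{2\kappa}{\delta}N^{-\beta}\log N,
\]
then with probability at least $1-\alpha$ Algorithm~\ref{alg:agg} recovers every cluster of at least $\delta N^\beta$ items.
\end{theorem}
\begin{proof}
For $n=\delta N^\beta$ we have $q^{n/2}\leq e^{-pn/2}\leq N^{-\kappa}\leq1/(n-1)$. The lower bound on $N$ says precisely that $N^{-\kappa}\leq\alpha n/(40N)$. Hence (\ref{eqn:weaker}) holds.
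\end{proof}

At this rate the expected number of observed similarities is at most $(\kappa/\delta)N^{2-\beta}\log N$. Taking $\beta=1$ shows that $O(N\log N)$ random similarities recover all clusters holding a fixed fraction of the items.

For a numerical example, take $N=1000$, $n=75$ and $\alpha=0.05$, as in \cite{eriksson}. Condition~(\ref{eqn:original}) asks for a rate of about $0.233$. Used directly, Proposition~\ref{prop:count} gives a failure probability below $0.04$ at $p=0.14$, where on average $69{,}930$ of the $499{,}500$ pairs are observed.

\section{Conclusions}
\label{sec:summary}

Recovery of all large clusters is guaranteed by $N-1$ paths, one for each pair of consecutive leaves. Counting the splits that could block these paths proves Eriksson's theorem. No estimate for the connectivity of a whole random graph is needed, and the bottom and top of the hierarchy are treated alike. The count never uses that the tree is binary, so the results hold for arbitrary rooted trees.

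\section{Appendix}

\subsection{The Three-Item Inequality Is Not Sufficient}
\label{sec:appA}

The formula in \cite[Definition~2]{eriksson} asks only that, for every cluster $\clust$,
\begin{equation}
\label{eqn:three}
s_{i,j}>\max\{s_{i,l},s_{j,l}\}\qquad\text{for distinct }x_i,x_j\in\clust\text{ and }x_l\notin\clust.
\end{equation}
In the terminology of \cite{kuroda}, this is local separation and Definition~\ref{def:tc} is global separation. Both hold when similarity increases strictly with the depth of the nearest common ancestor. Local separation suffices when every pair is observed \cite{bbv}. The following example shows that it does not suffice in Theorem~\ref{thm:main}.

Let the clusters be the singletons and the sets $\{x_1,\ldots,x_k\}$. For $i<j$ put
\[
s_{i,j}=\begin{cases}1+1/j,&i=1,\\ 1/j,&i>1.\end{cases}
\]
For $i<j<l$ we have $s_{i,j}>s_{i,l}\geq s_{j,l}$, so (\ref{eqn:three}) holds. The pairs containing $x_1$ have larger similarities than all other pairs. The algorithm therefore begins by forming the group $B$ that consists of $x_1$ and all its neighbors in $\cG$.

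Groups containing $x_1$ are nested, so $\clust=\{x_1,\ldots,x_n\}$ can be recovered only if $\clust\subseteq B$ or $B\subseteq\clust$. This has probability at most $p^{n-1}+q^{N-n}$. Now take $N=80$, $n=40$, $p=1/2$ and $\alpha=1/20$. Condition~(\ref{eqn:original}) holds, since
\[
2^{-20}<\frac1{3120},\qquad 2^{-20}<2^{1/39}-1,\qquad 2^{-40}<\frac1{1600}.
\]
Yet $\clust$ is recovered with probability less than $2^{-38}$.

\subsection{The TC Condition Is Necessary for Proposition~\ref{prop:path}}
\label{sec:appB}

Suppose that Definition~\ref{def:tc} fails at a cluster $\clust$, so that $s_{i,j}\leq s_{k,l}$ with $x_i,x_j,x_k\in\clust$ and $x_l\notin\clust$. Let the observed pairs be the edges of a spanning tree of $\clust$ containing $x_ix_j$, the pair $x_kx_l$, and all pairs outside $\clust$. Then $\cG[\clust]$ is connected.

Deleting $x_ix_j$ splits the spanning tree into two parts. To form $\clust$, the algorithm must choose a pair between these parts while $x_k$ and $x_l$ are still in different groups. Such a pair has value at most $s_{i,j}\leq s_{k,l}$, so this never happens if ties are broken in favor of $x_kx_l$. Thus connectivity guarantees recovery, for all sampling graphs and all ways of breaking ties, if and only if Definition~\ref{def:tc} holds.

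\begin{thebibliography}{9}

\bibitem{active}
B.~Eriksson, G.~Dasarathy, A.~Singh, and R.~Nowak, ``Active clustering: Robust and efficient hierarchical clustering using adaptively selected similarities,'' in {\em Proc.\ AISTATS}, 2011. arXiv:1102.3887.

\bibitem{eriksson}
B.~Eriksson, ``Hierarchical clustering using randomly selected similarities,'' arXiv:1207.4748, 2012.

\bibitem{gilbert}
E.~N.~Gilbert, ``Random graphs,'' {\em Annals of Mathematical Statistics}, vol.~30, no.~4, pp.~1141--1144, 1959.

\bibitem{kuroda}
D.~Kuroda, M.~Dreveton, M.~Grossglauser, and P.~Thiran, ``Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance,'' arXiv:2609.11173, 2026.

\bibitem{bbv}
M.-F.~Balcan, A.~Blum, and S.~Vempala, ``A discriminative framework for clustering via similarity functions,'' in {\em Proc.\ ACM STOC}, 2008.

\end{thebibliography}

\end{document}
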